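# A Short Proof of Integrality for Thinning Point Datasets

Claude

*Autonomous unpublished manuscript*

A zoomable map can draw only a bounded number of records in each cell, and its choice of records must stay consistent as the user zooms and pans. Das Sarma, Lee, Gonzalez, Madhavan and Halevy modeled this *thinning* problem as an integer program. Their main structural theorem says that, for point datasets, its linear relaxation is integral.

This paper gives a short, self-contained proof of that theorem. First, we observe that each column of the constraint matrix is a downward path in a rooted tree. One column operation and Cramer's rule then show that every vertex of the relaxation is integral, so relaxing loses nothing for any linear objective. Second, we show that the matrix used in the original proof sketch is totally unimodular, which closes a gap in that sketch. Finally, we give a short proof of their companion theorem, that a strongly maximal thinning can be found in polynomial time when every region is a whole cell of the spatial tree.

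**Categories and Subject Descriptors:** G.1.6 [Optimization]: Integer programming; H.2.8 [Database Applications]: Spatial databases and GIS

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** map thinning, linear relaxation, total unimodularity, rooted trees

## 1. INTRODUCTION

An interactive map is served as a hierarchy of cells, and a cell often meets many more records than a client can draw. The records to display cannot be chosen separately for each cell, because of two requirements:

- **Zoom Consistency:** Once a record appears, it stays visible as the user zooms in on it.
- **Adjacency:** At each zoom level, a record is drawn either whole or not at all.

Das Sarma et al. [2013] encode these requirements in an integer program. They single out two theorems as the fundamental additions of their article to its conference version [Das Sarma et al. 2012]. Their Theorem 8.4, our main subject, states that the relaxed program is integral for point datasets. Their Theorem 7.3 states that strong maximality is tractable for *contiguous* regions, meaning regions that are whole cells of the hierarchy.

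We make three contributions. First, we give a simpler proof of integrality for points (Theorem 4.4). The original argument changes variables, splits the resulting matrix into two blocks, runs a three-case induction with a count of nonzero entries, and then appeals to the theory of totally unimodular matrices. We keep the original variables. A point that first appears in some cell uses capacity along a downward path from that cell. Paths through a common node are nested above that node, so subtracting the shortest from the others leaves paths. This single step drives the proof, and everything else is elementary linear algebra.

Second, we show that a case which the original sketch declares impossible does occur (Example 4.5). The assertion that the sketch aims at is still true, and we prove it (Proposition 4.6).

Third, we prove the theorem on contiguous regions with one rule: each cell shows the largest regions that meet it (Theorem 5.2). The rule fills all cells as far as possible at the same time, which is more than strong maximality requires.

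Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 treats points, Section 5 treats contiguous regions, and Section 6 concludes.

## 2. RELATED WORK

The problem, the program and the two theorems that we reprove are due to Das Sarma et al. [2012; 2013]. We use their definitions but none of their results. Later work has studied declarative selection constraints [Kefaloukos et al. 2014] and the reduction of tiles to a byte budget [Bahadori and Eldawy 2026]. We know of no published proof of either theorem other than the original sketches.

The closest work on zoom levels is that of Mondal and Nachmanson [2017]. They assign the nodes of a graph drawing to levels, under a quota per tile, by a convex-cost flow in the tree of tiles. Their model already treats a visible point as a downward path. They optimize a different objective, and their network counts new points per tile instead of per class and level.

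Our Lemma 4.2 is classical. The matrices it describes are network matrices, whose total unimodularity goes back to Tutte [1965]; see [Schrijver 2003, Section 13.3]. Once the paths are recognized, integrality can therefore be deduced from Tutte's theorem, from the signing criterion of Ghouila-Houri [1962], or from the integrality of network flows. Each of these routes rests on a general theorem with a proof of its own. We instead use the folklore elimination step for matrices with consecutive ones, applied at a deepest node of the tree. The passage from determinants to vertices is the easy direction of the theorem of Hoffman and Kruskal [1956], and we include its proof. Our contribution is to recognize this structure in the thinning program and to obtain a short direct proof from it.

Selection by a global priority order is also an established idea. It appears in dynamic map labeling [Been et al. 2006] and in the algorithm for points of Das Sarma et al. [2013, Section 6]. Their algorithm for contiguous regions also considers a region before the regions it contains. Section 5 combines these two ideas and observes that adjacency then holds automatically.

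## 3. DEFINITIONS

We recall the data model (Section 3.1) and the problem (Section 3.2) from [Das Sarma et al. 2013].

### 3.1. Geographical data

*Definition 3.1 (Spatial Tree).* The *spatial tree* $T$ is the complete 4-ary rooted tree with levels $1,\dots,Z$, with the root at level 1. Its nodes are called *cells*, and $\ell(c)$ is the level of a cell $c$.

Throughout, a node counts as its own ancestor and descendant.

*Definition 3.2 (Regions).* A *region* is a nonempty set of leaves of $T$. It *spans* every ancestor of each of its leaves. A *point* is a region with one leaf. A *geoset* is a list $G=(R_1,\dots,R_n)$ of regions, also called *records*, with repetitions allowed.

### 3.2. The thinning problem

*Definition 3.3 (Thinning).* Let $K\in\mathbb N$. Under a map $M:\{1,\dots,n\}\to\{1,\dots,Z+1\}$, the record $R_i$ is *visible* at a cell $c$ if it spans $c$ and $M(i)\le \ell(c)$. The map is a *thinning* if at most $K$ records are visible at each cell.

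Zoom consistency and adjacency are built into this definition, since each record has a single starting level $M(i)$.

*Definition 3.4 (Strong Maximality).* A thinning is *strongly maximal* if no thinning shows at least as many records at every cell and more at some cell.

*Example 3.5.* Let $Z=2$ and $K=1$, and let $R_1,R_2$ be points in different leaves. Then $M(1)=1$, $M(2)=2$ is a strongly maximal thinning. Giving both points the starting level 1 would overload the root.

## 4. INTEGER PROGRAMMING FOR POINTS

We state the program in Section 4.1 and give the entire proof of its integrality in Section 4.2. Section 4.3 returns to the original argument.

### 4.1. The program and its relaxation

Divide the geoset into classes $P_1,\dots,P_m$ so that records in one class have the same region. Different classes may share a region, as happens when records are also grouped by importance. For $1\le z\le Z$, the variable $v_q^z$ counts the records of $P_q$ with starting level $z$. The constraints are $v\ge0$ and

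$$\sum_{z=1}^{Z} v_q^z\le |P_q| \qquad\text{for each class } P_q, \tag{1}$$

$$\sum_{q:\,P_q\text{ spans }c}\ \ \sum_{z\le \ell(c)} v_q^z\le K \qquad\text{for each cell } c. \tag{2}$$

The integer program $\mathbb P$ maximizes a linear objective over the integer solutions. Its relaxation $\mathbb P^r$ maximizes the same objective over the real solutions. These form a polytope, which contains $0$ and is bounded by (1).

### 4.2. Integrality

*Definition 4.1 (Vertical Path).* A *vertical path* in a rooted tree is the set of nodes on the path from some node, its *top*, to a descendant of that node. The empty set also counts as a vertical path.

**LEMMA 4.2 (PATH DETERMINANTS).** *Let $x_1,\dots,x_t$ be distinct nodes of a rooted tree, and let $Q_1,\dots,Q_t$ be vertical paths. The matrix whose $(i,j)$ entry is $1$ if $x_i\in Q_j$, and $0$ otherwise, has determinant $0$ or $\pm1$.*

PROOF. We use induction on $t$, the case $t=1$ being clear. Let $x$ be a deepest node among the $x_i$. If no path contains $x$, the determinant is $0$. Otherwise, among the paths containing $x$, choose one, $Q$, whose top is deepest.

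Any other path $Q'$ through $x$ coincides with $Q$ from the top of $Q$ down to $x$, and no $x_i$ lies below $x$. So subtracting the column of $Q$ from the column of $Q'$ gives the column of another vertical path, namely the part of $Q'$ strictly above the top of $Q$. After we do this for every such $Q'$, the row of $x$ has a single nonzero entry, equal to $1$. Expand along that row and apply the induction hypothesis. □

To apply the lemma to a geoset of points, we enlarge $T$. For each class $P_q$, attach a new node $p_q$ as a child of the leaf containing its points. Associate constraint (1) with the node $p_q$, and constraint (2) with the cell $c$.

*Example 4.3.* In Example 3.5, take $P_1=\{R_1\}$. The variable $v_1^1$ occurs in the constraints at the root, at the leaf of $R_1$, and at $p_1$. The variable $v_1^2$ occurs only in the last two.

We can now prove the main theorem.

**THEOREM 4.4 (INTEGRALITY FOR POINTS; Das Sarma et al. [2013, Theorem 8.4]).** *If every record is a point, then every vertex of the feasible polytope of $\mathbb P^r$ is integral. Hence $\mathbb P^r$ and $\mathbb P$ have the same optimal value for every linear objective, and every optimal vertex of $\mathbb P^r$ solves $\mathbb P$.*

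PROOF. The variable $v_q^z$ has coefficient $1$ at the nodes of the vertical path from the level-$z$ ancestor of $p_q$ down to $p_q$, and coefficient $0$ elsewhere. By Lemma 4.2, every square submatrix of the matrix of (1)–(2) has determinant $0$ or $\pm1$.

Let $v\neq0$ be a vertex, and let $S$ be the set of its positive coordinates. The rows of (1)–(2) that are tight at $v$ have rank $|S|$ on the columns $S$. Otherwise they would all vanish on some nonzero vector $d$ supported on $S$, and both $v+\varepsilon d$ and $v-\varepsilon d$ would be feasible for small $\varepsilon>0$. Thus the positive coordinates of $v$ solve a square system with determinant $\pm1$ and integer right-hand side. By Cramer's rule they are integers.

The remaining assertions follow because a linear function on a nonempty polytope attains its maximum at a vertex. □

In particular, rounding down an optimal vertex changes nothing. This is the equality $\mathcal F(\mathbb P^r)=\mathcal F(\mathbb P)$ in the original statement, which is likewise made for linear objectives.

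The proof is unchanged if each cell has its own nonnegative integer bound, or if some of the constraints (2) are omitted. It therefore also covers the reduced program of Das Sarma et al. [2013, Section 4.1.2]. There, a merged class consists of all the points under some cell, and constraints are kept only at cells that at least two classes span. Among those cells, a merged class spans exactly the same ones as any one of its points.

### 4.3. The cumulative matrix

The original sketch works with the variables $w_q^z=v_q^1+\dots+v_q^z$. Its constraint matrix $A$ has two kinds of rows:

1. A *class row* for each pair $(q,z)$, given by $w_q^z-w_q^{z+1}$ if $z<Z$ and by $w_q^Z$ if $z=Z$.
2. A *cell row* for each cell $c$, given by the sum of $w_q^{\ell(c)}$ over the classes spanning $c$.

The sketch aims to show that $A$ is *totally unimodular*, meaning that all its square submatrices have determinant $0$ or $\pm1$. Its Case 3 asserts that no square submatrix has at least two nonzero entries in every column. The next example shows otherwise.

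*Example 4.5.* Let $Z=3$, and take two points in different leaves with a common parent $c$. Select the columns $w_1^1,w_1^2,w_2^1,w_2^2$, the class rows $(1,1)$ and $(2,1)$, and the cell rows of the root and of $c$. The submatrix is

$$\begin{pmatrix}1&-1&0&0\\0&0&1&-1\\1&0&1&0\\0&1&0&1\end{pmatrix}.$$

Every column has two nonzero entries.

Theorem 4.4 does not use $A$. For completeness, we show that the assertion about its determinants is nevertheless correct.

**PROPOSITION 4.6 (CUMULATIVE MATRIX).** *If every record is a point, then $A$ is totally unimodular.*

PROOF. A *block* is a set of columns $\{w_q^a,\dots,w_q^b\}$ with $a\le b$. Choose $t$ distinct rows and $t$ disjoint blocks, and form a square matrix by summing the columns in each block. We show by induction on $t$ that its determinant is $0$ or $\pm1$, starting from the empty determinant $1$. Blocks of size one then give the proposition.

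If all the chosen rows are cell rows, each column is that of a vertical path in $T$, and Lemma 4.2 applies. Otherwise take a chosen class row $(q,z)$. Its only possible nonzero entries are $+1$, for a block ending at $w_q^z$, and $-1$, for a block starting at $w_q^{z+1}$. If both occur, add the second column to the first, which becomes the column of their union. The row is now zero or has a single nonzero entry $\pm1$. In the latter case, expanding along it leaves $t-1$ rows and $t-1$ disjoint blocks. □

## 5. CONTIGUOUS REGIONS

We turn to the companion theorem, using the original notion of contiguity.

*Definition 5.1 (Contiguous Region).* A region $R_i$ is *contiguous* if it consists of all the leaves descending from one cell $a_i$, its *anchor*.

Such a region spans exactly the ancestors and descendants of its anchor. We assume it is given by its anchor. Write $n(c)$ for the number of records spanning a cell $c$.

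**THEOREM 5.2 (FILLING EVERY CELL).** *For a geoset of $n$ contiguous regions, there is a thinning that shows exactly $\min\{K,n(c)\}$ records at every cell $c$. It is strongly maximal and can be computed in $O(nZ)$ operations.*

PROOF. Number the records so that $\ell(a_1)\le\dots\le\ell(a_n)$. Let $r_i(c)$ be the number of records among $R_1,\dots,R_i$ that span $c$.

For cells $c$ spanned by $R_i$, the value $r_i(c)$ depends only on the level of $c$. Indeed, at each level up to $\ell(a_i)$ there is just one such cell. If $c$ lies below $a_i$ and $j\le i$, then $a_j$ is no deeper than $a_i$. So $R_j$ spans $c$ exactly when $a_j$ is an ancestor of $a_i$, a condition that does not involve $c$.

Call the common value at level $z$ $\rho_i(z)$. It is nonincreasing in $z$, because a record that spans a cell also spans its parent. Let $M(i)$ be the least $z$ with $\rho_i(z)\le K$, or $Z+1$ if there is none. Then $R_i$ is visible at a cell $c$ that it spans exactly when $r_i(c)\le K$. Each cell therefore shows the first $\min\{K,n(c)\}$ records spanning it, and no thinning can show more.

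To compute $M$, bucket-sort the anchors by level and insert their paths from the root into a trie, in that order. At each node, keep two counts: the inserted anchors at that node, and those in its subtree. Just after $a_i$ is inserted, $r_i(c)$ is the second count at $c$ plus the sum of the first counts at its proper ancestors. One walk from the root to $a_i$ thus gives $\rho_i(z)$ for all $z\le\ell(a_i)$, and $\rho_i$ is constant from level $\ell(a_i)$ on. This takes $O(Z)$ operations per record. □

This proves Theorem 7.3 of Das Sarma et al. [2013]. Their Theorem 7.8 gives the running time $O(n(n+Z))$ for a different algorithm.

Although maximality is easy for contiguous regions, Theorem 4.4 does not extend to them.

*Example 5.3.* Add to Example 3.5 a region $R_3$ covering the whole map, and put each record in its own class. Any two of $v_1^1,v_2^1,v_3^2$ occur together in a cell constraint, so their sum is at most $1$ in every integer solution. No constraint contains all three. Setting each to $1/2$ and all other variables to $0$ is therefore feasible, and gives the sum $3/2$.

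## 6. CONCLUSIONS

For point datasets, the columns of the thinning program are vertical paths in a rooted tree. Eliminating a deepest row preserves this form, and integrality follows by Cramer's rule. For regions that are whole cells, ordering by size makes the rank of a record depend only on the zoom level, so every cell can be filled at once. Example 5.3 marks the limit of the first argument: adding a single whole-cell region to a point dataset can make the relaxation fractional.

## REFERENCES

BAHADORI, T. AND ELDAWY, A. 2026. HiFIVE: High-fidelity vector-tile reduction for interactive map exploration. arXiv:2603.10270.

BEEN, K., DAICHES, E., AND YAP, C. 2006. Dynamic map labeling. *IEEE Trans. Vis. Comput. Graph. 12*, 5, 773–780.

DAS SARMA, A., LEE, H., GONZALEZ, H., MADHAVAN, J., AND HALEVY, A. 2012. Efficient spatial sampling of large geographical tables. In *Proc. ACM SIGMOD*.

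DAS SARMA, A., LEE, H., GONZALEZ, H., MADHAVAN, J., AND HALEVY, A. 2013. Consistent thinning of large geographical data for map visualization. *ACM Trans. Database Syst. 38*, 4.

GHOUILA-HOURI, A. 1962. Caractérisation des matrices totalement unimodulaires. *C. R. Acad. Sci. Paris 254*, 1192–1194.

HOFFMAN, A. J. AND KRUSKAL, J. B. 1956. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*. Princeton University Press, 223–246.

KEFALOUKOS, P. K., VAZ SALLES, M., AND ZACHARIASEN, M. 2014. Declarative cartography: In-database map generalization of geospatial datasets. In *Proc. IEEE ICDE*.

MONDAL, D. AND NACHMANSON, L. 2017. A new approach to GraphMaps, a system browsing large graphs as interactive maps. arXiv:1705.05479.

SCHRIJVER, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

TUTTE, W. T. 1965. Lectures on matroids. *J. Res. Nat. Bur. Standards 69B*, 1–47.
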